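# The Lifetime of an Error Component in Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Summary.** Let Conjugate Gradients (CG) be applied, in exact arithmetic, to a symmetric positive definite matrix $A$ with distinct eigenvalues $\lambda_1<\dots<\lambda_m$. At each step the $k$-th eigencomponent carries some fraction of the squared $A$-norm of the error. We call the sum of these fractions over all steps the *lifetime* of the component. It is proved that for no starting vector does the lifetime exceed $\sqrt{\lambda_m/\lambda_k}$, and that this bound cannot be improved in terms of $\lambda_m/\lambda_k$. For each individual spectrum the supremum of the lifetime over all starting vectors lies between $p_k/9$ and $\sqrt2\,p_k$. Here $p_k$ is the largest number of steps by which the component can make CG lag behind a process without it.

*Subject Classifications:* AMS (MOS): 65F10.

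## 1. Introduction and Outline

This paper asks for how many steps, in all, one eigenvector can dominate the error of the CG method for $Ax=b$. The matrix $A$ is symmetric positive definite, and all arithmetic is exact.

The question is suggested by three passages in the paper [14] of van der Sluis and van der Vorst.

In §6.6 they report that a temporary slowdown of CG sets in just when two eigencomponents have grown to 85% of the error. They also notice that a moderate change in the initial weight of these components hardly affects the process. In §4.2(b) they point out that it is an open problem how the values of the CG polynomial at the eigenvalues are distributed, in dependence on the starting vector. In §3.2 and §6.7 they show that an extra eigenvalue $\lambda_k$ sets CG back by at most $\lceil\frac\pi4\sqrt{c_k}\,\rceil$ steps, where $c_k=\lambda_m/\lambda_k$.

The last result implies that a dominant component is soon followed by a drop in the error. It does not prevent that component from becoming dominant again at lower and lower error levels. In steepest descent the two extreme components do keep dominating indefinitely [1].

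The literature known to us estimates the norm of the error rather than its distribution over the eigenvectors. This holds for the bounds with outlying eigenvalues [2, 10], the attainable worst-case bound [7], the asymptotic theory [3] and the comparison theorems [13, 14]. The paper [4] surveys the field, and [12] treats convergence curves prescribed in advance. For the quantity studied here we know only the bound $c_k$, which follows at once from the orthogonality of the residuals [9] (see 2.2).

We will show:

- that the lifetime of the $k$-th component is at most $\sqrt{c_k}$ for every starting vector, and that the constant 1 in this bound is best possible;
- that for every spectrum the greatest lifetime equals the worst-case lag $p_k$ up to a factor between $1/9$ and $\sqrt2$, the upper constant being best possible;
- that once the first Ritz value is below $\lambda_2$, the factor $F_n$ of [14] bounds the remaining lifetime of the first component;
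- that the greatest lifetimes are the Lipschitz constants of the logarithmic convergence curve, in the $\ell^1$-norm, with respect to the logarithms of the initial components;
- that all but at most $2k-2$ of the successive halvings of the error take at most $12\sqrt{c_k}$ steps each.

The second statement settles the distribution problem of [14], up to absolute constants, in the form obtained by summing over the steps and taking the worst starting vector. We do not determine the values of the CG polynomial at a single step.

The last section contains examples.

## 2. Definitions and Basic Properties

### 2.1. The CG Errors

Let $\lambda_1<\dots<\lambda_m$, $m\ge2$, be the distinct eigenvalues of $A$, and put $c_k=\lambda_m/\lambda_k$. We write $(u,v)$ for the Euclidean inner product and $\langle u,v\rangle=(Au,v)$. Norms, orthogonality and operator norms refer to $\langle\cdot,\cdot\rangle$ unless stated otherwise.

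Let $e_i=x-x_i$ be the $i$-th error and $\varepsilon_i=\|e_i\|$. Write $e_0=\sum_k\gamma_kz_k\neq0$, with $Az_k=\lambda_kz_k$ and $\|z_k\|=1$. The process stays in $Z=\operatorname{span}(z_1,\dots,z_m)$, and all operators are taken on $Z$. If $N$ of the $\gamma_k$ are nonzero, then $e_i\ne0$ for $i<N$ and $e_i=0$ for $i\ge N$.

With the Krylov subspace $K_i=\{f(A)e_0:\ \deg f\le i,\ f(0)=0\}$, the method is characterized by

$$e_0-e_i\in K_i,\qquad e_i\perp K_i. \tag{2.1}$$

Equivalently, $e_i=R_i(A)e_0$, where $R_i$ minimizes $\|q(A)e_0\|$ over the polynomials $q$ with $\deg q\le i$ and $q(0)=1$.

For $i\le j$ we have $e_i-e_j\in K_j$, so that

$$\langle e_i,e_j\rangle=\varepsilon_j^2. \tag{2.2}$$

If $f(0)=0$ and $\deg f\le j-i$, then $f(A)e_i=(fR_i)(A)e_0\in K_j$, so that

$$\langle f(A)e_i,e_j\rangle=0. \tag{2.3}$$

### 2.2. Shares and Lifetimes

For $i<N$ put $u_i=e_i/\varepsilon_i$. The *share* of the $k$-th component at step $i$ is

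$$s_k(i)=\langle z_k,u_i\rangle^2=\gamma_k^2R_i(\lambda_k)^2/\varepsilon_i^2. \tag{2.4}$$

At each step the shares add up to 1. The *lifetime* and the *greatest lifetime* are

$$L_k=\sum_{i<N}s_k(i),\qquad L_k^*=\sup_{e_0\neq0}L_k. \tag{2.5}$$

The residuals $r_i=Ae_i$ are orthogonal in the Euclidean sense, and $(r_i,r_i)\le\lambda_m\varepsilon_i^2$. Since $(z_k,z_k)=1/\lambda_k$, Bessel's inequality gives the bound $L_k\le c_k$ mentioned in the introduction.

For a set $S\subset\{0,\dots,N-1\}$ we define the positive semidefinite operator

$$H_Sv=\sum_{i\in S}\langle u_i,v\rangle u_i .$$

We write $H$ when $S$ contains all steps. Thus $L_k=\langle Hz_k,z_k\rangle$.

### 2.3. The Lag

Let $p_k$ be the least degree of a polynomial $q$ with

$$q(0)=1,\qquad q(\lambda_k)=0,\qquad |q(\lambda_j)|\le1\quad\text{for all } j. \tag{2.6}$$

Clearly $1\le p_k\le m$. The shifted Chebyshev polynomial in the proof of [14, Property 3.12] gives $p_k\le\lceil\frac\pi4\sqrt{c_k}\,\rceil$.

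We need the following duality between uniform and weighted least squares approximation, which also underlies [7].

**Property 2.7.** *Let $\mathcal P$ be a nonempty affine set of polynomials of bounded degree, and let $M=\min_{f\in\mathcal P}\max_{j\ne k}|f(\lambda_j)|>0$. Then there are $\nu_j\ge0$ $(j\neq k)$, with sum 1, such that $\sum_{j\ne k}\nu_jf(\lambda_j)^2\ge M^2$ for all $f\in\mathcal P$.*

*Proof.* The vectors $(f(\lambda_j))_{j\neq k}$ form an affine subspace that misses the open cube $(-M,M)^{m-1}$. Separation gives numbers $w_j$ with $\sum|w_j|=1$ and $\sum w_jf(\lambda_j)\ge M$ on $\mathcal P$. Take $\nu_j=|w_j|$ and apply the Cauchy–Schwarz inequality. □

**Property 2.8.** *Let $\bar\varepsilon_j$ be the error norms of the comparison process with initial error $e_0-\gamma_kz_k$. Then $p_k$ is the least integer $p\geq0$ such that $\varepsilon_{j+p}\le\bar\varepsilon_j$ for all $e_0$ and all $j\ge0$.*

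*Proof.* Multiplying the $j$-th polynomial of the comparison process by $q$ from (2.6) shows that $p=p_k$ will do, as in [14, §6.7]. Obviously $p=0$ will not.

Let $1\le p<p_k$. Apply Property 2.7 to the polynomials of degree at most $p$ with $q(0)=1$ and $q(\lambda_k)=0$. Here $M>1$. Take $\gamma_j=\sqrt{\nu_j}$ for $j\ne k$, so that $\bar\varepsilon_0=1$, and let $\gamma_k\to\infty$.

Suppose that $\varepsilon_p\le1$ throughout. Then $y=R_p(\lambda_k)\to0$. The polynomial $q=(R_p-y)/(1-y)$ belongs to the class considered, and

$$\Big(\sum_{j\neq k}\nu_jq(\lambda_j)^2\Big)^{1/2}\le\frac{1+|y|}{1-|y|}\to1 .$$

This contradicts $M>1$. □

### 2.4. A Matrix Inequality

Inequalities between symmetric matrices are meant in the sense of quadratic forms.

**Property 2.9.** *Let $a_0,\dots,a_n>0$, and let $G$ be the symmetric matrix with $G_{ij}=a_j/a_i$ for $i\le j$. If $D$ is a positive definite diagonal matrix and $D\le G$, then $G\le D^{-1}$.*

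*Proof.* Let $U$ have the entries $U_{i+1,i}=a_{i+1}/a_i$ and zeros elsewhere. Then $(I-U)^{-1}$ is lower triangular, with entry $a_j/a_i$ in position $(j,i)$ for $j\ge i$. Hence

$$C=(I+U)(I-U)^{-1}=2(I-U)^{-1}-I$$

has symmetric part $G$. Write $C=G+X$ with $X^T=-X$.

Let $J=\operatorname{diag}((-1)^i)$. From $JUJ=-U$ we get $JCJ=C^{-1}$, and therefore

$$JGJ=\tfrac12(C^{-1}+C^{-T})=C^{-1}GC^{-T}.$$

Since $G\ge D>0$, we may invert:

$$JG^{-1}J=(G-X)G^{-1}(G+X)=G+X^TG^{-1}X\ge G.$$

On the other hand $G^{-1}\le D^{-1}$, so that $JG^{-1}J\le JD^{-1}J=D^{-1}$. □

*Note.* The formula for the symmetric part of $C^{-1}$ is standard (cf. [11]). Conjugation with a signature matrix is a device familiar from optimal diagonal scaling [6].

## 3. Results

### 3.1. Main Theorem, First Version

We begin with the bound that involves the spectrum only through $c_k$.

**Theorem 3.1.** *For every starting vector and every $k$,*

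$$L_k\le\sqrt{c_k}. \tag{3.2}$$

*More generally, for every set $S$ of steps,*

$$\|H_SA^{1/2}\|\le\sqrt{\lambda_m}. \tag{3.3}$$

The proof rests on a lemma that will serve again in §5.

**Lemma 3.4.** *Let $B$ be self-adjoint with $0\le B\le I$, and let $\langle Bu_i,u_j\rangle=0$ for all distinct $i,j\in S$. Then $\|H_SB^{1/2}\|\le1$.*

*Proof.* Put $\sigma_i=\|B^{1/2}u_i\|^2$. We have

$$H_SB^{1/2}v=\sum_{i\in S}y_iu_i,\qquad y_i=\langle B^{1/2}u_i,v\rangle .$$

Indices with $\sigma_i=0$ contribute nothing, so we may remove them from $S$.

Let $G$ be the Gram matrix of the $u_i$, $i\in S$, and let $D=\operatorname{diag}(\sigma_i)$. By (2.2), $G_{ij}=\varepsilon_j/\varepsilon_i$ for $i\le j$. For any coefficients $\xi_i$ and $w=\sum\xi_iu_i$ we have

$$\xi^TD\xi=\langle Bw,w\rangle\le\|w\|^2=\xi^TG\xi .$$

So $D\le G$, and Property 2.9 gives $G\le D^{-1}$. The vectors $B^{1/2}u_i/\sqrt{\sigma_i}$ are orthonormal. Hence, by Bessel's inequality,

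$$\|H_SB^{1/2}v\|^2=y^TGy\le\sum_{i\in S}y_i^2/\sigma_i\le\|v\|^2. \qquad\square$$

*Proof of Theorem 3.1.* By (2.3), the lemma applies to $B=A/\lambda_m$ and any $S$. This gives (3.3). In particular $L_k=\langle Hz_k,z_k\rangle\le\|Hz_k\|\le\sqrt{\lambda_m/\lambda_k}$. □

*Note.* The normalized errors are orthogonal in one inner product, and in another they have a Gram matrix of a very special form. The first fact alone yields $c_k$, and the second is responsible for the square root. It is known that orthogonality relations can replace Chebyshev polynomials in the classical estimate of $\varepsilon_i$, at the price of a constant (cf. [5, Theorem 5.4]). In (3.2) no constant is lost (see 6.1).

### 3.2. Variants

Let $\theta_1^{(n)}$ be the smallest Ritz value at step $n$, i.e. the minimum of $(Av,v)/(v,v)$ over $K_n$. If $\theta_1^{(n)}<\lambda_2$, the factor in the main theorem of [14] takes the form

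$$F_n=\frac{\theta_1^{(n)}}{\lambda_1}\cdot\frac{\lambda_2-\lambda_1}{\lambda_2-\theta_1^{(n)}} .$$

**Property 3.5.** *If $1\le n<N$ and $\theta_1^{(n)}<\lambda_2$, then*

$$\sum_{n\le i<N}s_1(i)\le\Big(1-\frac1{F_n}\Big)\sqrt{c_1}. \tag{3.6}$$

*Proof.* Let $w$ be the component of $z_1$ orthogonal to $K_n$. For $i\ge n$ we have $\langle u_i,z_1\rangle=\langle u_i,w\rangle$. So the sum equals $\langle H_Sw,w\rangle$ with $S=\{n,\dots,N-1\}$. By (3.3) this is at most $\sqrt{c_1}\,\|w\|^2$.

Let $y\in K_n$ be the first Ritz vector, with $\|y\|=1$, and let $t=\langle y,z_1\rangle^2$. Then

$$\frac1{\theta_1^{(n)}}=(y,y)\le\frac t{\lambda_1}+\frac{1-t}{\lambda_2},$$

which is equivalent to $t\ge1/F_n$. Finally $\|w\|^2\le1-t$. □

The second variant involves nothing but the convergence curve and the spectrum.

**Property 3.7.** *Let $G$ be the symmetric matrix of all error reductions, $G_{ij}=\varepsilon_j/\varepsilon_i$ for $0\le i\le j<N$. For $k\le N$, the $k$-th largest eigenvalue of $G$ is at most $\sqrt{c_k}$.*

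*Proof.* As the Gram matrix of the $u_i$, $G$ has the same nonzero eigenvalues as $H$. By (3.3), $\|Hv\|\le\sqrt{c_k}\,\|v\|$ on $\operatorname{span}(z_k,\dots,z_m)$. This subspace has codimension $k-1$ in $Z$, so the minimax principle applies. □

## 4. Discussion

### 4.1. Dominant Components

By (3.2), the $k$-th component has a share of at least $\eta$ in at most $\sqrt{c_k}/\eta$ steps. These steps need not be consecutive. The bound does not depend on the order of the matrix, on the accuracy to which the system is solved, or on the eigenvalues below $\lambda_k$.

Property 3.5 gives the factor $F_n$ a second meaning. In [14] a value near 1 shows that CG goes on almost as if the first component were absent. By (3.6), that component is then also small relative to the current error at *every* later step, provided that $(F_n-1)\sqrt{c_1}$ is small.

### 4.2. Dependence on the Starting Vector

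**Property 4.1.** *Let two processes have initial errors $\sum\gamma_kz_k$ and $\sum\gamma_k'z_k$, with $\gamma_k=0$ exactly when $\gamma_k'=0$. Then*

$$\sum_{i<N}\Big|\log\frac{\varepsilon_i'}{\varepsilon_i}\Big|\le\sum_{\gamma_k\neq0}L_k^*\,\Big|\log\Big|\frac{\gamma_k'}{\gamma_k}\Big|\Big| . \tag{4.2}$$

*None of the constants $L_k^*$ can be replaced by a smaller one.*

*Proof.* For $i<N$ the polynomial $R_i$ solves a nonsingular least squares problem, so it depends smoothly on the nonzero $\gamma_k$. Since $\varepsilon_i^2$ is stationary with respect to $R_i$, we have $\partial\varepsilon_i^2/\partial\gamma_k=2\gamma_kR_i(\lambda_k)^2$. That is,

$$\frac{\partial\log\varepsilon_i}{\partial\log|\gamma_k|}=s_k(i)\ge0 .$$

The $\varepsilon_i$ depend only on the $|\gamma_k|$. Change these one at a time, integrate, and sum over $i$. This gives (4.2). An infinitesimal change in $\gamma_k$ alone shows that its constant must be at least $L_k$, for every $e_0$. □

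The left side of (4.2) is the area between the two convergence curves in the usual logarithmic plot. A change in one initial component can therefore affect the curve appreciably during a limited number of steps only, however long the process runs.

### 4.3. Plateaus

The next property describes a kind of superlinear convergence that holds for all starting vectors. It bounds the lengths of the slow phases but says nothing about their order.

**Property 4.3.** *For $h=0,1,\dots$ let $n_h$ be the number of steps $i$ with $2^{-h-1}\varepsilon_0<\varepsilon_i\le2^{-h}\varepsilon_0$. For each $k\le m$, at most $2k-2$ of the numbers $n_h$ exceed $12\sqrt{c_k}$.*

*Proof.* Suppose that $2k-1$ of them do. Then $k$ of the corresponding $h$ have the same parity. Let $W_1,\dots,W_k$ be their sets of steps, in order of occurrence. Let $l_t$ be the last index in $W_t$. Let $f_t$ be the first index in $W_{t+1}$, with $f_k=N$. Then $\varepsilon_{f_t}\le\varepsilon_{l_t}/2$.

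By (2.2), the vectors $d_t=e_{l_t}-e_{f_t}$ have the following properties:

- they are mutually orthogonal, and $\|d_t\|^2\ge\frac34\varepsilon_{l_t}^2$;
- $\langle e_i,d_t\rangle$ equals $\|d_t\|^2$ for $i\le l_t$ and vanishes for $i\ge f_t$.

For $\alpha\in\mathbb R^k$, $\alpha\ne0$, put

$$v=\sum_t\alpha_t\sum_{i\in W_t}u_i,\qquad Y_t=\varepsilon_{l_t}\sum_{\tau\le t}\alpha_\tau\sum_{i\in W_\tau}\frac1{\varepsilon_i},\qquad y_t=\alpha_t\sum_{i\in W_t}\frac{\varepsilon_{l_t}}{\varepsilon_i}.$$

Bessel's inequality for the $d_t$ gives $\|v\|^2\ge\frac34\sum Y_t^2$.

Next, $y_1=Y_1$ and $y_t=Y_t-(\varepsilon_{l_t}/\varepsilon_{l_{t-1}})Y_{t-1}$ for $t>1$, where the quotient is at most $\frac12$. Hence $\sum y_t^2\le\frac94\sum Y_t^2$. Also $|y_t|\ge\frac12|\alpha_t|\,|W_t|$. Combining these inequalities,

$$\|v\|^2\ge\frac1{12}\sum_t\alpha_t^2|W_t|^2>\sqrt{c_k}\sum_t\alpha_t^2|W_t| .$$

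So the Rayleigh quotient of $G$ exceeds $\sqrt{c_k}$ on a subspace of dimension $k$. This contradicts Property 3.7. □

## 5. Main Theorem, General Version

Theorem 3.1 takes no advantage of gaps in the spectrum. To do so we replace $A/\lambda_m$ by a polynomial in $A$.

**Theorem 5.1.** *Let $f$ be a polynomial of degree at most $d$, $d\ge1$, with $f(0)=0$ and $0\le f(\lambda_j)\le1$ for all $j$. Then for every starting vector and every set $S$ of steps,*

$$\|H_Sf(A)^{1/2}\|\le d. \tag{5.2}$$

*In particular, $L_k\le d/\sqrt{f(\lambda_k)}$ whenever $f(\lambda_k)>0$.*

*Proof.* Split $S$ into its $d$ residue classes modulo $d$. Distinct indices in one class differ by at least $d$. So, by (2.3), Lemma 3.4 applies to each class with $B=f(A)$. The triangle inequality gives (5.2), and $L_k\le\|Hz_k\|$ gives the last assertion. □

For a suitable $f$ this bound has the right order for every spectrum and every eigenvalue.

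**Theorem 5.3.** *For every symmetric positive definite $A$ and every $k$,*

$$\tfrac19\,p_k<L_k^*\le\sqrt2\,p_k. \tag{5.4}$$

*Moreover, for each integer $l\ge1$ there is a starting vector for which*

$$s_k(i)\ge\frac{1-\omega}{1+\omega}\quad\text{for }0\le i<\frac{p_k}{2l},\qquad\text{where }\omega=\sin\frac\pi{4l}. \tag{5.5}$$

*Proof.* For the upper bound take $f=(1-q)/2$ in Theorem 5.1, with $q$ of degree $p_k$ as in (2.6). Then $f(\lambda_k)=\frac12$.

To prove (5.5), put $n=\lceil p_k/(2l)\rceil-1$, so that $2ln<p_k$. If $n=0$, take $e_0=z_k$. Otherwise let $\mathcal P$ consist of the polynomials $f$ with $\deg f\le n$, $f(0)=0$ and $f(\lambda_k)=1$. Let $M=\min_{\mathcal P}\max_{j\ne k}|f(\lambda_j)|$.

We claim that $M>1/\omega$. If not, let $f$ attain the minimum and put $q=(-1)^lT_{2l}(\omega f)$, where $T_{2l}$ is the Chebyshev polynomial. Since $(-1)^lT_{2l}(\sin\varphi)=\cos2l\varphi$, this $q$ satisfies (2.6). Its degree is at most $2ln<p_k$, which is impossible.

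By Property 2.7 and homogeneity, there are weights $\nu_j\geq0$ with sum 1 such that

$$\sum_{j\ne k}\nu_jf(\lambda_j)^2\ge f(\lambda_k)^2/\omega^2\qquad\text{whenever }\deg f\le n,\ f(0)=0 .$$

Choose $\gamma_k^2=1/\omega$ and $\gamma_j^2=\nu_j$ for $j\neq k$. Then

$$\langle z_k,e_0\rangle^2=\frac{\varepsilon_0^2}{1+\omega}. \tag{5.6}$$

Any $v=f(A)e_0\in K_n$ has $\langle z_k,v\rangle^2=f(\lambda_k)^2/\omega$ and $\|v\|^2\ge(\omega^{-1}+\omega^{-2})f(\lambda_k)^2$. Hence

$$\langle z_k,v\rangle^2\le\frac\omega{1+\omega}\|v\|^2\qquad(v\in K_n). \tag{5.7}$$

As $\omega<1$, these two relations show that $e_0\notin K_n$. So $e_i\neq0$ for $i\le n$.

For such $i$ put $v=e_0-e_i\in K_n$. By (2.1), $\varepsilon_i^2+\|v\|^2=\varepsilon_0^2$. Now (5.6), (5.7) and the Cauchy–Schwarz inequality give

$$\frac{\varepsilon_0}{\sqrt{1+\omega}}\le\sqrt{s_k(i)}\;\varepsilon_i+\sqrt{\frac\omega{1+\omega}}\,\|v\|\le\Big(s_k(i)+\frac\omega{1+\omega}\Big)^{1/2}\varepsilon_0 .$$

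This is (5.5).

For $l=2$ the bound in (5.5) is $0.446\ldots>\frac49$, and it holds during at least $p_k/4$ steps. This proves the lower bound in (5.4). □

*Note 1.* The lower bound is produced by one uninterrupted run of steps. Allowing a component to recede and return any number of times therefore increases its greatest lifetime by no more than an absolute factor. We do not claim that $\frac19$ is the best constant.

*Note 2.* The proofs of Theorems 5.1 and 5.3 use only (2.1) and the fact that $A$ is self-adjoint and nonsingular. The residuals of MINRES satisfy (2.1) in the Euclidean inner product. Both theorems therefore hold for the shares in the MINRES residual, for any nonsingular symmetric $A$, definite or not. The choice $f(t)=t^2/\max_j\lambda_j^2$ then gives $L_k\le2\max_j|\lambda_j|/|\lambda_k|$.

## 6. Examples

### 6.1. Sharpness of the Constants

Fix $k$ and $c>1$, and let $\rho=(\sqrt c-1)/(\sqrt c+1)$. Let $A$ be the inverse of the $m\times m$ Toeplitz matrix $T=(\rho^{|i-j|})$. This inverse is tridiagonal, with nonzero off-diagonal entries. Denote the coordinate vectors by $g_0,\dots,g_{m-1}$, and take $r_0=g_0$.

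Then $N=m$ and $K_i=\operatorname{span}(g_0,\dots,g_{i-1})$, so $r_i$ is a multiple of $g_i$. Since $\|Tg_i\|^2=T_{ii}=1$, we have $u_i=\pm Tg_i$. Therefore

$$L_k=\sum_i(z_k,g_i)^2=(z_k,z_k)=1/\lambda_k .$$

The symbol $(1-\rho^2)/(1-2\rho\cos\varphi+\rho^2)$ of $T$ has range $[1/\sqrt c,\sqrt c\,]$. The eigenvalues of $T$ lie in this range, so $c_k\le c$. By Szegő's distribution theorem [8], the $k$-th largest of them, which is $1/\lambda_k$, tends to $\sqrt c$ as $m\to\infty$.

Thus, for every $k$ and every $c>1$, the supremum of $L_k$ over all CG processes with $c_k\le c$ is exactly $\sqrt c$.

For $c=2$ the polynomial $1-t/\lambda_k$ shows that $p_k=1$. So the constant $\sqrt2$ in (5.4) cannot be lowered either.

### 6.2. An Isolated Small Eigenvalue

Let $m\ge3$ and $\lambda_1\le\lambda_2/4$. We estimate $p_1$ with a product polynomial of the kind used in [2, 10].

Put $l=\lceil\sqrt{c_2}\,\rceil$ and $P(t)=\frac12\big(1-T_l(1-2t/\lambda_m)\big)$. Then $P(\lambda_m\sin^2\varphi)=\sin^2l\varphi$. For the angle $\varphi\in(0,\pi/2)$ belonging to $\lambda_1$ we have

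$$\sqrt{\lambda_1/\lambda_2}\le l\varphi\le\pi\sqrt{\lambda_1/\lambda_2}\le\pi/2 .$$

Hence $P(\lambda_1)\ge4\lambda_1/(\pi^2\lambda_2)$. So $1-P/P(\lambda_1)$ equals 1 at the origin, vanishes at $\lambda_1$, and is bounded in modulus by $\pi^2\lambda_2/(4\lambda_1)$ on $[\lambda_2,\lambda_m]$.

Multiply it by the Chebyshev polynomial of degree $j$ for $[\lambda_2,\lambda_m]$, normalized to 1 at the origin. This factor is bounded by $2e^{-2j/\sqrt{c_2}}$ on the interval. The product satisfies (2.6) as soon as $j\ge\frac12\sqrt{c_2}\log(5\lambda_2/\lambda_1)$. By (5.4),

$$L_1^*\le\sqrt2\,\Big(\lceil\sqrt{c_2}\,\rceil+\Big\lceil\tfrac12\sqrt{c_2}\,\log\frac{5\lambda_2}{\lambda_1}\Big\rceil\Big).$$

As $\lambda_1\to0$ with the other eigenvalues fixed, this bound grows only logarithmically, whereas (3.2) grows like $\lambda_1^{-1/2}$.

### 6.3. The Experiments of van der Sluis and van der Vorst

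The following figures come from inserting the data published in [14, §6] into our bounds. No new computations with CG were made.

(a) Their Experiment II has order 900, with $\lambda_2=0.08179$, $\lambda_3=0.08293$ and $\lambda_m=1.20455$. The second and third components are the ones seen to dominate at step 22. By (3.2), $L_2+L_3<7.7$ for every starting vector. The bound from 2.2 is about 29.

(b) By (4.2), multiplying the second initial component by $\sqrt2$ changes the numbers $\log\varepsilon_i$ by less than 1.34 in total, over the entire process. This quantifies the insensitivity remarked upon in [14, §6.6(a)].

(c) Their Experiment I has the same $\lambda_2$ and $\lambda_m$, with $\lambda_1=0.03420$ and $F_{11}=1.12$. By (3.6), the shares of the first component from step 11 until termination add up to less than 0.7.
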